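# Compact Safe Multi-Task Learning for Low-Rank Tasks with Arbitrary Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-task model is safe if no task does worse in it than in its own single-task model. The deep safe multi-task model of Yue et al. obtains a form of safeness by keeping a private network for each of the $m$ tasks, and its compact variant has no guarantee. We study how many single-task models are really needed. We assume that the tasks share an input distribution, that the losses lie in $[0,1]$, and that the conditional risks have linear rank $r$. The single-task models are arbitrary black boxes.

Given the coordinates of the tasks in the rank-$r$ space, we construct a randomized model that runs only $k$ single-task models per input. On every task, its expected loss exceeds the single-task loss by at most $3r/(k+1)$, however large $m$ is. Standard boosting arguments give $\sqrt{r/k}$. For slack $\tau$, a fixed set of $O(r\tau^{-1}\log m)$ models also suffices. When prediction spaces are finite, such a set can be found from validation data by exhaustive search, without the coordinates. Conversely, if $r\ge16\ln(1/\tau)$, any black-box model must run $\Omega(r/(\tau\log(1/\tau)))$ single-task models in the worst case. The main tool is a leave-one-out inequality for sums of points chosen from arbitrary compact sets.

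## 1 Introduction

Multi-Task Learning (MTL) [1] promises better accuracy than Single-Task Learning (STL) at lower cost. These goals can conflict, since a network shared by many tasks often hurts some of them [2]. Yue et al. [3] call this *negative sharing*, and they call a model *safe* when it does not occur.

Their Deep Safe Multi-Task Learning (DSMTL) model gives each task a full private encoder next to a public one. Every task can then fall back on STL, but storage and inference cost grow linearly in the number of tasks. They also propose a compact architecture and note that their theory does not cover it. This leaves a basic question: must a safe model contain a single-task model for every task?

For unrelated tasks it must, at least when those models are black boxes. For related tasks the answer is less clear. The trained networks need not inherit any structure from the tasks. Their errors can be large, biased and arbitrarily dependent. Moreover, safeness requires matching each of them, including the most accurate ones.

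We show that low rank of the tasks is nevertheless enough. We propose a Compact Safe Multi-Task Learning (CSMTL) model. It treats the predictions of a few STL models as decisions, draws a vector in $\mathbb R^r$ under which those decisions have small regret, and lets every task respond optimally to that vector. For tasks of rank $r$ with a common input distribution and losses in $[0,1]$, our contributions are as follows.

- We prove a leave-one-out inequality. Among any number of tasks, predicting each one from the STL outputs of the others increases the *sum* of the risks by at most $3r$.
- We deduce that $k$ model evaluations per input give slack $3r/(k+1)$ on *every* task. Given the task coordinates, the routing can be learned with no dependence on the complexity of the networks.
- We show that all but $O(r\tau^{-1}\log m)$ STL models can be discarded at slack $\tau$. For classification with label probabilities of rank $r$, this holds for all bounded losses at once. For finite prediction spaces, a pruned model can be learned without the coordinates, though not efficiently.
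- We prove that $r/\tau$ is the right order for black-box models, up to logarithmic factors, whenever $r\ge16\ln(1/\tau)$.

## 2 Related Work

Generalization bounds for shared representations [4], [5] compare an MTL method with the best member of a shared class. They do not compare it with given STL models. Adaptive estimators retain single-task rates in parametric problems [6], [7], but keep a parameter vector for each task. Wu et al. [8] study how shared capacity affects interference. Khan [9] shows that capacity must grow with the number of tasks unless the tasks are redundant.

The closest general technique is boosting for multicalibration and omniprediction [10]–[12], which builds one predictor that competes with many models under many losses. Low-rank families of losses are treated in [13]. These arguments add one reference model for each gain of $\tau^2$ in a potential. In our setting they use $r/\tau^2$ models (Remark 5). For a single binary label, one can instead combine one predictor per decision threshold [14]. Volumetric spanners [15] and subset selection in Hilbert spaces [16] reconstruct vectors by linear combination. They do not address general losses or discrete predictions.

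Our encoder is related to apprenticeship learning [17] and inverse optimization, and it uses the suboptimality loss of [18]. In online inverse linear optimization, $N$ optimal demonstrations allow regret $O(r\log N)$ [19]. Demonstrations with total suboptimality $\Gamma$ allow regret $O(r\log N+\sqrt{\Gamma r\log N})$ [20]. STL models with constant excess risk have $\Gamma$ of order $N$, so these bounds again lead to a square-root rate. Our leave-one-out bound depends on neither $\Gamma$ nor $N$.

Several ingredients are classical. The leave-one-out viewpoint follows [21]. The partition function that we use underlies the universal barrier [22], and our prior is the $K$-norm density [23]. The pruning step is a sampling argument in the style of Clarkson [24].

## 3 Definitions

There are $m\ge2$ tasks with a common input distribution. Task $t$ has a label $y_t$, a compact metric space $\mathcal A_t$ of predictions (for example, a finite set), and a loss $\mathcal L_t(y_t,a)\in[0,1]$. Its conditional risk is
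$$R_t(\mathbf x,a)=\mathbb E[\mathcal L_t(y_t,a)\mid\mathbf x].$$

Its STL model is a fixed measurable map $F_t$ from inputs to $\mathcal A_t$, with expected loss $\mathcal E_t^{\rm STL}$. We assume nothing about how $F_t$ was trained. The expected loss of an MTL model on task $t$, averaged also over its internal randomness, is denoted by $\mathcal E_t$.

**Definition 1 (Safeness with Slack).** An MTL model is *individually $\tau$-safe* if $\mathcal E_t\le\mathcal E_t^{\rm STL}+\tau$ for all $t$. For a distribution $\nu$ on tasks, it is *$\tau$-safe on $\nu$-average* if $\sum_t\nu_t(\mathcal E_t-\mathcal E_t^{\rm STL})\le\tau$.

**Definition 2 (Black-Box Model).** A *black-box model* is a randomized procedure that predicts all $m$ tasks and accesses $\mathbf x$ only by querying values $F_s(\mathbf x)$, possibly adaptively. Its *inference cost* is the largest number of queries made on one input. Its *size* is the number of STL models that it can ever query.

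**Remark 1.** Both quantities count networks and ignore the rule that combines their outputs. The reference models need not come from STL. If $F_t$ is the $t$-th output of a trained DSMTL model, our results discard private encoders while retaining its accuracy up to the slack.

**Definition 3 (Rank).** The tasks have *rank $r$ with error $\Delta$* if there are continuous *descriptors* $c_t:\mathcal A_t\to\mathbb R^r$ and measurable functions $z,\beta_t,\varepsilon_t$ such that, for all $t$, $\mathbf x$ and $a$,
$$|R_t(\mathbf x,a)-\beta_t(\mathbf x)-\langle c_t(a),z(\mathbf x)\rangle|\le\varepsilon_t(\mathbf x),\qquad \mathbb E\,\varepsilon_t(\mathbf x)\le\Delta,\qquad\|z(\mathbf x)\|\le1,$$
where
$$\|\theta\|=\max_t\max_{a,a'\in\mathcal A_t}\langle c_t(a)-c_t(a'),\theta\rangle.\tag{1}$$

**Remark 2.** When the representation is exact, $\|z(\mathbf x)\|\le1$ is automatic. The following examples have $\Delta=0$.

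- Each label is independent of the input given a common latent variable with $r$ values. The losses are arbitrary and continuous in the prediction.
- Labels and predictions are finite, and the functions $\mathbb P(y_t=j\mid\mathbf x)$ lie in one $r$-dimensional space. The losses are arbitrary.
- The loss is the squared loss on $[0,1]$, and the regression functions are linear in $r-1$ shared features.

The map $z$ may be unknown and impossible for the networks to represent. Nonlinear links, such as a softmax of linear logits, are covered only through $\Delta$.

We use one convention throughout. By changing $\beta_t$, we shift each $c_t$ to vanish at one prediction. We then restrict to the span of the descriptors, project $z$ onto it, and use its dimension in place of $r$ in the construction below. This makes (1) a norm and only improves the bounds. If the span is zero, arbitrary predictions satisfy all our risk bounds.

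## 4 CSMTL

This section presents the architecture and two ways of choosing the STL models that it runs. The descriptors are treated as known here. Section 6 removes this requirement for finite prediction spaces.

### 4.1 The Architecture

Let $S$ be a list of tasks, with repetitions allowed. If $\theta$ were the value of $z(\mathbf x)$, the prediction of STL model $s$ would have regret
$$\ell_s(\theta;\mathbf x)=\langle c_s(F_s(\mathbf x)),\theta\rangle-\min_{a\in\mathcal A_s}\langle c_s(a),\theta\rangle .$$
The *public encoder* runs the models in $S$ and draws $\theta\in\mathbb R^r$ from the density
$$\pi_S(\theta\mid\mathbf x)\ \propto\ \exp\Big(-r\|\theta\|-\sum_{s\in S}\ell_s(\theta;\mathbf x)\Big).\tag{2}$$
The *private decoder* of task $t$ is a fixed measurable choice
$$h_t(\theta)\in\arg\min_{a\in\mathcal A_t}\langle c_t(a),\theta\rangle .$$

We write $G_t^S$ for the resulting randomized predictor. One draw of $\theta$ serves all tasks, so this is a hard-sharing architecture with an $r$-dimensional bottleneck. The density (2) is log-concave, and standard samplers apply to it [25].

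### 4.2 CSMTL-R

CSMTL with Routing (CSMTL-R) has a budget $k$ and a distribution $\nu$ on tasks. For each input, it draws the $k$ entries of $S$ independently from $\nu$ and outputs $G_t^S$ for all $t$. Its inference cost is at most $k$.

The routing can be learned from a *validation sample of size $n$*. This consists of $n$ independent rounds, each containing one labeled example per task, all independent of the data used to train the STL models. Examples in the same round may share their input.

Start with the uniform distribution $\nu^1$. In round $i$, run CSMTL-R with $\nu^i$, and let $g_t^i$ be its loss minus the loss of $F_t$ on the example of task $t$. Apply the Hedge update [26]
$$\nu_t^{i+1}\propto\nu_t^i\exp\big(g_t^i\sqrt{2\ln m/n}\big).$$
At test time, choose one of $\nu^1,\dots,\nu^n$ uniformly for each input.

### 4.3 CSMTL-P

Routing saves computation but may still store many networks. CSMTL with Pruning (CSMTL-P) keeps a fixed set $S$ of STL models. A task in $S$ uses its own model. Any other task $t$ uses $G_t^{S_t}$ for some subset $S_t\subseteq S$. The size is at most $|S|$.

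## 5 Analyses

This section analyzes the safeness of both variants. All proofs are in the appendix.

### 5.1 Preliminary

**Assumption 1.** The tasks have rank $r\ge1$ with error $\Delta$.

The analysis rests on the following deterministic result.

**Theorem 1.** *Let $C_1,\dots,C_N\subset\mathbb R^r$ be nonempty compact sets. Let $\|\cdot\|$ be a norm such that $\langle c-c',\theta\rangle\le\|\theta\|$ whenever $c,c'$ belong to the same $C_t$. Let $u_t\in C_t$ be arbitrary, and let $b_t(\theta)$ be a measurable minimizer of $\langle\cdot,\theta\rangle$ on $C_t$. Define*
$$\ell_t(\theta)=\langle u_t-b_t(\theta),\theta\rangle,\qquad \pi_{-t}(\theta)\propto\exp\Big(-r\|\theta\|-\sum_{s\ne t}\ell_s(\theta)\Big),\qquad \hat u_t=\mathbb E_{\pi_{-t}}b_t(\theta).$$
*Then $\hat u_t$ does not depend on $u_t$, and for every $z\in\mathbb R^r$,*
$$\Big|\sum_{t=1}^N\langle\hat u_t-u_t,z\rangle\Big|\le3r\|z\|.$$

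**Remark 3.** An individual guess $\hat u_t$ can be far from $u_t$. The theorem says that the errors cancel in the sum, for every choice of the points, up to a remainder independent of $N$.

For $r=1$, $C_t=\{0,1\}$ and the absolute value as norm, the guess is Laplace's rule of succession.

The order $r$ is optimal. Take $N=r$, $C_t=\{0,e_t\}$, the $\ell_\infty$ norm, and independent uniform $u_t$. Any guesses $\hat u_t\in{\rm conv}\,C_t$ that do not depend on $u_t$ have expected total $\ell_1$ error $r/2$.

### 5.2 Analysis of CSMTL-R

**Theorem 2.** *Suppose Assumption 1 holds, and put $\tau_k=\frac{3r}{k+1}+2\Delta$.*

1. *For every $\nu$, CSMTL-R is $\tau_k$-safe on $\nu$-average.*
2. *For some $\nu$, CSMTL-R is individually $\tau_k$-safe.*

**Theorem 3.** *Suppose Assumption 1 holds and the descriptors are known. With probability at least $1-\delta$ over the validation sample and the learning procedure of Section 4.2, the learned model satisfies*
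$$\mathcal E_t\le\mathcal E_t^{\rm STL}+\frac{3r}{k+1}+2\Delta+5\sqrt{\frac{\ln(m/\delta)}{n}}\qquad\text{for all }t.$$

**Remark 4.** Part 1 of Theorem 2 also holds in expectation when the list is drawn only once. Given the descriptors, average safeness therefore requires training only $k$ STL models.

For $\Delta=0$ and $k=\lceil r\sqrt n\rceil$, the slack in Theorem 3 is $O(\sqrt{\ln(m/\delta)/n})$. This is *probably individual safe multi-task learning* in the sense of [3], with $n$ counting validation examples. The inference cost is bounded independently of $m$.

### 5.3 Analysis of CSMTL-P

For $0<\tau\le1/2$, put
$$N=\Big\lceil\frac{3r}\tau\Big\rceil,\qquad K=2N\Big\lceil\log_2\Big(1+\frac m{2N}\Big)\Big\rceil=O\Big(\frac{r\log m}{\tau}\Big).\tag{3}$$

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *Some CSMTL-P model of size at most $K$ is individually $(\tau+2\Delta)$-safe.*
2. *If $|\mathcal A_t|\le q$ for all $t$, some black-box model of size $O(qr^2\tau^{-1}\log(r/\tau))$ is individually $(5\tau+2\Delta)$-safe. This bound does not depend on $m$.*

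**Remark 5.** For comparison, here is the usual potential argument when $\Delta=0$. Let $z_S=\mathbb E[z\mid F_s,\,s\in S]$. If the decoder $h_t(z_S)$ has slack above $\tau$, then $\mathbb E\|z_{S\cup\{t\}}-z_S\|>\tau$. John's theorem gives a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt r\|\cdot\|$. Adding $t$ to $S$ raises $\mathbb E|z_S|^2\le r$ by more than $\tau^2$, so $r/\tau^2$ models suffice.

Theorem 2 improves this inference cost by a factor of order $1/\tau$. Part 1 of Theorem 4 improves the size when $\log m\ll1/\tau$.

The experiments in [3] judge safeness by several metrics per task. Some of them, such as mean intersection over union, are not averages of a loss. The next result preserves the whole confusion matrix.

For finite labels and predictions, define
$$d_t(S)=\min_G\ {\rm TV}\big({\rm law}(y_t,G(\mathbf x)),\ {\rm law}(y_t,F_t(\mathbf x))\big),$$
where $G$ ranges over all randomized functions of $(F_s(\mathbf x))_{s\in S}$ and TV is total variation distance.

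**Theorem 5.** *Suppose that labels and predictions are finite, and that the functions $\mathbf x\mapsto\mathbb P(y_t=j\mid\mathbf x)$ span a space of dimension at most $r$. Then every set $B$ of tasks satisfies*
$$\sum_{t\in B}d_t(B\setminus\{t\})\le3r.$$
*Moreover, some set $S$ with $|S|\le K$ has $d_t(S)\le\tau$ for all $t$. The corresponding model is individually $\tau$-safe for all $[0,1]$-valued losses simultaneously.*

**Remark 6.** Theorem 5 is an existence result, and its decoders need not have the form in Section 4.1.

It also has a meaning outside MTL. Consider $M$ arbitrarily dependent finite signals about a state with $r$ values. Each can be simulated from the others, jointly with the state, so that the total variation errors sum to at most $3r$. These errors are prior-weighted deficiencies in the sense of Le Cam [27]. The chain rule and Pinsker's inequality give $\sqrt{M\ln r/2}$, which grows with $M$.

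## 6 Architecture Learning for CSMTL

Suppose that $|\mathcal A_t|\le q$ and that the descriptors are unknown. The learner is given $r,\Delta,\tau,\delta$ and a validation sample of size $n$. Let $N$ and $K$ be as in (3).

A *candidate* for task $t$ consists of a set $B\ni t$ of $N$ tasks and a table of descriptors for those tasks, with entries in $(\tau/r)\mathbb Z\cap[-1,1]$. It defines the predictor $G_t^{B\setminus\{t\}}$, with the norm (1) computed from this table alone. Over all tasks there are at most
$$H=m^N(3r/\tau)^{Nqr}$$
candidates. Put $\rho_n=\sqrt{2\ln(2H/\delta)/n}$.

Accept a candidate if its validation loss exceeds that of $F_t$ by at most $4\tau+2\Delta+\rho_n$. Then choose a smallest set $S$ such that every $t\notin S$ has an accepted candidate with $B\setminus\{t\}\subseteq S$. Those tasks use their candidates, and tasks in $S$ use their STL models.

**Theorem 6.** *With probability at least $1-\delta$, the learned model is individually $(4\tau+2\Delta+2\rho_n)$-safe, whether or not Assumption 1 holds. If Assumption 1 holds, then on the same event its size is at most $K$.*

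**Remark 7.** Up to logarithmic factors, $qr^2/\tau^3$ validation examples per task make $\rho_n\le\tau$. This number does not depend on the input dimension or on the networks. The search is exhaustive, and we make no claim of computational efficiency for it.

## 7 Lower Bounds

The first part of the next theorem shows that the order $r/\tau$ is nearly optimal. The second shows that linear rank cannot be replaced by the number of latent bits.

**Theorem 7.** *Let $0<\tau\le1/16$. Both statements concern binary tasks with the zero-one loss, and black-box models that are $\tau$-safe on uniform average.*

1. *For every integer $r\ge16\ln(1/\tau)$, there are tasks of rank $r$ with $\Delta=0$, together with Bayes-optimal STL models, for which every such model has inference cost at least*
$$\frac{r}{2048\,\tau\ln(1/\tau)}.$$
2. *For every $d$, there are $m=2^d$ tasks whose labels are functions of $d$ latent bits, together with STL models, for which every such model has inference cost at least $\ln(4m\tau^2)/(16\tau^2)$.*

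Individual safeness implies average safeness, and size is at least inference cost. Both bounds therefore also apply to individual safeness and to size.

## 8 Conclusion

For rank-$r$ tasks with a common input distribution and bounded losses, safeness up to slack $\tau$ does not require one network per task. It suffices to evaluate $O(r/\tau)$ arbitrary single-task models per input, or to store $O(r\tau^{-1}\log m)$ of them. Among black-box models, both bounds are optimal up to logarithmic factors when $r\ge16\ln(1/\tau)$. The savings concern problems with many more than $r/\tau$ tasks, and we have not evaluated them experimentally. It remains open to close the logarithmic gaps and to learn the descriptors efficiently.

## Appendix: Proofs

### A.1 Auxiliary Results

For a randomized predictor $G$ of task $t$, define
$$D_t(G)=\mathbb E\big\langle c_t(G(\mathbf x))-c_t(F_t(\mathbf x)),\,z(\mathbf x)\big\rangle .$$
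Under Assumption 1, the offset $\beta_t$ cancels in differences of risks, so
$$\mathcal E_t(G)-\mathcal E_t^{\rm STL}\le D_t(G)+2\Delta.\tag{4}$$

**Lemma 1.** *Consider a relation "$S$ covers $t$" that holds when $t\in S$ and is preserved when $S$ grows. Suppose that every set $B$ of $N$ tasks contains a task $t$ covered by $B\setminus\{t\}$. Then some set of size at most $2N\lceil\log_2(1+m/(2N))\rceil$ covers every task.*

*Proof.* In any set $W$, fewer than $N$ members $t$ are uncovered by $W\setminus\{t\}$. Otherwise $N$ of them would form a set $B$ violating the hypothesis.

Put $k=2N$. Let $U$ be the set of tasks not yet covered, and suppose $|U|>k$. Draw a uniform $k$-subset $S\subset U$ and then a uniform $t\in U\setminus S$. Conditional on $S\cup\{t\}$, the task $t$ is uniform in this set. Hence it is uncovered by $S$ with probability at most $(N-1)/(k+1)<1/2$.

Some choice of $S$ therefore leaves at most $(|U|-k)/2$ tasks uncovered. Adding it to the selection reduces $|U|+k$ by at least half. After at most $\lceil\log_2(1+m/k)\rceil-1$ rounds we have $|U|\le k$, and we add all of $U$. ∎

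**Lemma 2.** *Suppose Assumption 1 holds and the prediction spaces are finite. In suitable coordinates, there are descriptors $\tilde c_t$ with entries in $(\tau/r)\mathbb Z\cap[-1,1]$ such that $|\langle\tilde c_t(a)-c_t(a),z(\mathbf x)\rangle|\le\tau$ for all $t,a,\mathbf x$.*

*Proof.* Each $c_t$ vanishes at one prediction, so $|\langle c_t(a),z(\mathbf x)\rangle|\le1$. Choose a basis of descriptors with the largest absolute determinant. By Cramer's rule, every descriptor has coordinates in $[-1,1]$ in this basis. The dual coordinates of $z(\mathbf x)$ are inner products with descriptors, so they also lie in $[-1,1]$. Rounding each descriptor coordinate toward zero to a multiple of $\tau/r$ proves the claim. ∎

### A.2 Proof of Theorem 1

We have $\ell_t(\theta)=\max_{c\in C_t}\langle u_t-c,\theta\rangle$. Thus $\ell_t$ is convex, Lipschitz and positively homogeneous, and $0\le\ell_t(\theta)\le\|\theta\|$. The vector $u_t-b_t(\theta)$ is a subgradient at $\theta$, so it equals $\nabla\ell_t(\theta)$ almost everywhere. Define
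$$L(\theta)=r\|\theta\|+\sum_t\ell_t(\theta),\qquad Z=\int e^{-L},\qquad Z_t=\int e^{-(L-\ell_t)},\qquad\pi=e^{-L}/Z.$$
The term $r\|\theta\|$ makes all these integrals finite.

*Step 1: the full density nearly reproduces the sum.* The integral $\int e^{-L(\theta+sz)}d\theta$ does not depend on $s$. Since $L$ is Lipschitz, dominated convergence allows differentiation at $s=0$, which gives $\mathbb E_\pi\langle\nabla L,z\rangle=0$. The derivative of the norm in direction $z$ has absolute value at most $\|z\|$. Therefore
$$\Big|\sum_t\langle\mathbb E_\pi b_t-u_t,z\rangle\Big|\le r\|z\|.\tag{5}$$

*Step 2: removing one point.* Since $\ell_t\ge0$, we have $\pi_{-t}\ge(Z/Z_t)\pi$ pointwise. Hence
$${\rm TV}(\pi_{-t},\pi)\le1-Z/Z_t\le Z_t/Z-1.$$
The function $\langle b_t(\theta),z\rangle$ takes values in an interval of length at most $\|z\|$. It follows that
$$|\langle\hat u_t-\mathbb E_\pi b_t,z\rangle|\le(Z_t/Z-1)\|z\|.\tag{6}$$

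*Step 3: summing the effects of removal.* By homogeneity and polar coordinates,
$$Z=(r-1)!\int_{\mathbb S^{r-1}}L(\omega)^{-r}d\omega,\qquad Z_t=(r-1)!\int_{\mathbb S^{r-1}}\big(L(\omega)-\ell_t(\omega)\big)^{-r}d\omega .$$
Let $Q$ be the probability measure on the sphere with density proportional to $L^{-r}$, and put $p_t=\ell_t/L$. Then
$$Z_t/Z=\mathbb E_Q(1-p_t)^{-r},\qquad\sum_tp_t\le1,\qquad0\le p_t\le\frac{\ell_t}{r\|\omega\|+\ell_t}\le\frac1{r+1}.$$
On $[0,1/(r+1)]$, the convex function $(1-p)^{-r}-1$ lies below its chord:
$$(1-p)^{-r}-1\le(r+1)\big((1+1/r)^r-1\big)p.$$
Summing over $t$ gives
$$\sum_t(Z_t/Z-1)\le r(1+1/r)^{r+1}-r-1\le2r.\tag{7}$$
The last step uses $(1+1/r)^{r+1}\le3+1/r$. This is checked directly for $r\le4$. For $r\ge5$, the left side is decreasing and below $3$.

Combining (5), (6) and (7) proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $B=(t_1,\dots,t_N)$ be a list of any length $N$, and let $B_{-i}$ omit its $i$-th entry. For a fixed input, apply Theorem 1 with
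$$C_i=c_{t_i}(\mathcal A_{t_i}),\qquad u_i=c_{t_i}(F_{t_i}(\mathbf x)),\qquad b_i=c_{t_i}\circ h_{t_i},\qquad z=z(\mathbf x).$$
The density $\pi_{-i}$ is then (2) for the list $B_{-i}$. Averaging over inputs gives
$$\sum_{i=1}^ND_{t_i}\big(G_{t_i}^{B_{-i}}\big)\le3r.\tag{8}$$

Put $D_t(\nu)=\mathbb E_{S\sim\nu^k}D_t(G_t^S)$. Take $N=k+1$ and draw $B$ from $\nu^{k+1}$. Every term of (8) has expectation $\sum_t\nu_tD_t(\nu)$, so
$$\sum_t\nu_tD_t(\nu)\le\frac{3r}{k+1}.\tag{9}$$
Together with (4), this proves part 1.

Each $D_t(\nu)$ is a polynomial in $\nu$. Consider the continuous map that sends $\nu$ to the Euclidean projection of $\nu+D(\nu)$ onto the simplex. By Brouwer's theorem it has a fixed point $\nu^*$. The optimality condition for the projection gives $\langle D(\nu^*),\nu-\nu^*\rangle\le0$ for every $\nu$ in the simplex. Taking $\nu$ to be a vertex yields
$$D_t(\nu^*)\le\sum_s\nu_s^*D_s(\nu^*)\qquad\text{for every }t.$$
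Now (9) and (4) prove part 2. ∎

### A.4 Proof of Theorem 3

Let $X_t^i=g_t^i-\langle\nu^i,g^i\rangle\in[-2,2]$. For gains in $[-1,1]$ and step size $\eta$, Hedge has regret at most $\ln m/\eta+n\eta/2$ [26, Theorem 2.2, rescaled]. Thus $\sum_iX_t^i\le\sqrt{2n\ln m}$ for every $t$.

Let $\gamma_t^i$ be the expectation of $g_t^i$ conditional on the earlier rounds. It is the excess risk over STL of CSMTL-R with routing $\nu^i$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\sum_i\big(\gamma_t^i-\langle\nu^i,\gamma^i\rangle\big)\le\sqrt{2n\ln m}+\sqrt{8n\ln(m/\delta)}\qquad\text{for all }t.$$
Part 1 of Theorem 2 gives $\langle\nu^i,\gamma^i\rangle\le\tau_k$. The excess risk of the learned model on task $t$ is $n^{-1}\sum_i\gamma_t^i$. Since $\sqrt2+\sqrt8<5$, the claim follows. ∎

### A.5 Proof of Theorem 4

*Part 1.* Say that $S$ covers $t$ if $t\in S$, or if $D_t(G_t^{S'})\le\tau$ for some $S'\subseteq S$. By (8), every set $B$ of $N$ tasks contains a task with
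$$D_t\big(G_t^{B\setminus\{t\}}\big)\le3r/N\le\tau.$$
Lemma 1 gives a set of size at most $K$ that covers all tasks. Inequality (4) finishes this part.

*Part 2.* Identify $\mathcal A_t$ with $\{1,\dots,|\mathcal A_t|\}$. Group together tasks whose rounded tables $\tilde c_t$ from Lemma 2 are identical. There are $m'\le q(3r/\tau)^{qr}$ groups.

In a group with table $\tilde c$, write $\tilde e(G)=\mathbb E\langle\tilde c(G(\mathbf x)),z(\mathbf x)\rangle$. Choose as representative a member $s$ that minimizes $\tilde e(F_s)$. Apply the proof of part 1 to the $m'$ representatives. This uses $O(N\log(1+m'))$ STL models and gives each representative $s$ a predictor $G$ with $D_s(G)\le\tau$.

Use $G$ for every task $t$ in that group. By Lemma 2,
$$D_t(G)\le\tilde e(G)-\tilde e(F_t)+2\tau\le\tilde e(G)-\tilde e(F_s)+2\tau\le D_s(G)+4\tau\le5\tau .$$
Inequality (4) completes the proof. ∎

### A.6 Proof of Theorem 5

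Total variation is the largest difference of expectations of a $[0,1]$-valued function. Hence
$$d_t(B\setminus\{t\})=\min_G\max_{0\le\mathcal L\le1}\mathbb E\big[\mathcal L(y_t,G(\mathbf x))-\mathcal L(y_t,F_t(\mathbf x))\big].$$
Here $G$ ranges over Markov kernels between finite sets, and the objective is affine in each argument. By the minimax theorem, each $t\in B$ has a loss $\mathcal L_t$ under which every predictor based on $B\setminus\{t\}$ has excess risk at least $d_t(B\setminus\{t\})$.

Equip the tasks in $B$ with these losses. Their conditional risks are linear combinations of the label probabilities, so they have rank $r$ with $\Delta=0$. By (8), the predictors $G_t^{B\setminus\{t\}}$ have excess risks summing to at most $3r$. This proves the first claim.

The quantity $d_t(S)$ is nonincreasing in $S$ and vanishes when $t\in S$. By the first claim, Lemma 1 applies to the relation $d_t(S)\le\tau$. This proves the second claim. ∎

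### A.7 Proof of Theorem 6

The candidates do not depend on the validation sample, and loss differences lie in $[-1,1]$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, the validation excess loss of every candidate is within $\rho_n$ of its excess risk. On this event every accepted candidate has excess risk at most $4\tau+2\Delta+2\rho_n$. The set of all tasks is always feasible, so the model is well defined and has the stated safeness.

Now suppose that Assumption 1 holds, and let $B$ contain $N$ tasks. Use the rounded table of Lemma 2 on $B$. In the norm of this table, $z(\mathbf x)$ has norm at most $1+2\tau\le2$.

Apply Theorem 1 to the rounded descriptors, as in the derivation of (8). Some $t\in B$ then has a candidate $G$ with
$$\mathbb E\langle\tilde c_t(G(\mathbf x))-\tilde c_t(F_t(\mathbf x)),z(\mathbf x)\rangle\le6r/N\le2\tau.$$
Lemma 2 gives $D_t(G)\le4\tau$. By (4), this candidate is accepted on the event above.

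Lemma 1 therefore applies to the relation "$t\in S$, or $t$ has an accepted candidate using only models in $S$". Thus a feasible set of size at most $K$ exists. ∎

### A.8 Proof of Theorem 7

*Part 1.* Put
$$M=\lfloor1/(8\tau)\rfloor,\qquad d=\lceil16\ln M\rceil,\qquad J=\lfloor r/(d+1)\rfloor.$$
Then $M\ge\max\{2,1/(16\tau)\}$ and $d+1\le16\ln(1/\tau)\le r$. Consequently $J\ge r/(32\ln(1/\tau))$.

There are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ with $|\langle v_i,v_{i'}\rangle|\le1/2$ for $i\ne i'$. Indeed, independent normalized sign vectors fail this condition with probability at most $M(M-1)e^{-d/8}<1$. Set $v_0=0$.

The input has independent coordinates $x_1,\dots,x_J$. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. There are $JM$ tasks $t=(j,i)$, with labels in $\{\pm1\}$ and
$$g_t(\mathbf x):=\mathbb E[y_t\mid\mathbf x]=\langle v_i,v_{x_j}\rangle-\tfrac12\in[-1,\tfrac12].$$
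Since $R_t(\mathbf x,a)=(1-ag_t(\mathbf x))/2$, the rank is at most $J(d+1)\le r$.

Let $F_t(\mathbf x)=+1$ exactly when $x_j=i$. This model is Bayes optimal, and a predictor $G$ has excess risk $\mathbb E[|g_t|\mathbf 1\{G\ne F_t\}]$.

Let $p_t$ be the probability that the black-box model queries $F_t$, conditional on $x_j=0$. Couple the runs with $x_j=0$ and $x_j=i$, using the same other coordinates and the same internal randomness. The STL outputs differ only at task $t$. With probability $1-p_t$ the two runs therefore give the same prediction, which disagrees with $F_t$ in one of them.

Both values of $x_j$ have probability at least $1/(2M)$ and give $|g_t|=1/2$. Thus
$$\mathcal E_t-\mathcal E_t^{\rm STL}\ge\frac{1-p_t}{4M}.$$
Since $\tau\le1/(8M)$, average safeness forces the mean of the $p_t$ to be at least $1/2$. The expected number of queries is then at least $\sum_tp_t/2\ge JM/4$, which gives the bound.

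*Part 2.* Let $w$ be uniform on $\{\pm1\}^d$. For each $t\subseteq\{1,\dots,d\}$, let $y_t=\prod_{i\in t}w_i$. The input has coordinates $x_t=y_t\xi_t$, where the $\xi_t$ are independent signs of mean $4\tau$, independent of $w$. Let $F_t(\mathbf x)=x_t$. Average safeness of predictions $G_t$ requires $m^{-1}\sum_t\mathbb E[y_tG_t]\ge2\tau$.

Fix the internal randomness of a model of inference cost $k$. We may assume that $k\le m$ and that it makes exactly $k$ distinct queries. Given $w$, an answer string $\sigma\in\{\pm1\}^k$ has probability $2^{-k}\Lambda_\sigma(w)$, where
$$\Lambda_\sigma(w)=\prod_{j=1}^k\big(1+4\tau\sigma_jy_{s_j}(w)\big)$$
and the query $s_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Summing successively over $\sigma_k,\dots,\sigma_1$ gives
$$2^{-k}\sum_\sigma\Lambda_\sigma(w)^2=(1+16\tau^2)^k.$$

The functions $y_t$ form an orthonormal basis for functions of $w$. By the Cauchy–Schwarz inequality and Parseval's identity,
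$$\frac1m\sum_t\mathbb E[y_tG_t]\le\frac1m\sum_t2^{-k}\sum_\sigma\big|\mathbb E_w[y_t\Lambda_\sigma]\big|\le\sqrt{\frac{e^{16\tau^2k}}m}.$$
This bound survives averaging over the internal randomness. Comparing it with $2\tau$ gives $k\ge\ln(4m\tau^2)/(16\tau^2)$. ∎
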